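\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\link}{\mathit{link}}
\newcommand{\quota}{\mathit{quota}}
\newcommand{\bonus}{\mathit{bonus}}

\begin{document}
\sloppy

\title{Sufficiency of Double Counting for the \textsc{RegularGcc}
Matrix Constraint is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \textsc{RegularGcc} constraint asks for a matrix whose rows are
accepted by an automaton and whose columns contain each value a prescribed
number of times. Double counting gives linear conditions that these numbers
must satisfy. We ask for which automata all such conditions, taken together,
guarantee a solution for every size of matrix when the cells are otherwise
unrestricted. We prove that no algorithm can tell, even with just 2 values
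and automata that accept at most $5n$ words of length $n$. In other words,
the integer decomposition property is undecidable for the polytopes of a
regular language. So is their normality. For general automata, sufficiency
remains undecidable if we consider only matrices with 2 rows. It becomes
decidable if we bound the number of columns, or the number of accepted words
of each length.
\end{abstract}

\section{Introduction}
Many rostering problems can be modelled by a matrix with a
\textsc{Regular} constraint on each row and a \textsc{Gcc} constraint on
each column. De Haan, Narodytska and Walsh \cite{HNW} show that this
\textsc{RegularGcc} constraint is NP-hard to propagate. Building on
Beldiceanu et al.\ \cite{BCFP}, they therefore use conditions on the
cardinality variables that come from counting one quantity both by rows and
by columns. These conditions are necessary but in general insufficient.
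Sometimes the reason is only that too few quantities were counted. For a
two-valued \textsc{Sequence} constraint, the linear conditions are
sufficient by total unimodularity \cite{BT}, and results of this kind are
used to aggregate identical generators in unit commitment \cite{KOW}. For
such rules a solver can search over the cardinality variables alone and fill
in the rows afterwards. For other rules, no set of linear conditions is
enough. Which rules are of which kind?

We prove here that this question is undecidable. Our results concern the set
of \emph{all} linear double counting conditions, and matrices whose rows
obey the same automaton and have unrestricted cell domains, as at the root
of the search in the benchmarks of \cite{HNW}. The closest earlier result
that we know is by Pap \cite{Pap}: recognizing whether one explicitly given
set of $0/1$ vectors is a Hilbert basis is coNP-complete. An automaton gives
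one set of vectors for each length. Undecidability is known for other
questions about polyhedra, such as integer solvability of orbit-finite
systems \cite{GHL} and the existence of polyhedral invariants \cite{Mon}.
The difficulty in our case is that a reduction must control every fractional
mixture of rows, including mixtures that encode no computation at all. We
therefore let the rows describe a network flow problem, and simulate a
counter machine in its node potentials.

\section{Double counting conditions}\label{sec:conditions}
Let $L$ be the language of a DFA over a set $V$ of values, and let $L_n$ be
its set of words of length $n \geq 1$. We identify a word $w$ with the
vector in $\{0,1\}^{n \times V}$ that has a $1$ in position $(k,v)$ iff
$w_k = v$. A \emph{census} for $R \geq 1$ rows assigns non-negative integers
to the cardinality variables $\#^v_k$ such that $\sum_v \#^v_k = R$ in each
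column $k$. It is \emph{realisable} if it is a sum of $R$ words of $L_n$,
repetitions allowed. In other words, it extends to a solution of
\textsc{RegularGcc}.

Take any real numbers $a^v_k$ and $b$ such that $\sum_k a^{w_k}_k \leq b$
for all $w \in L_n$. Summing over the rows gives the \emph{double counting
condition}
\[ \sum_{k,v} a^v_k \cdot \#^v_k \;\leq\; b \cdot R. \]
The conditions of \cite{BCFP,HNW} take this form if we expand their maxima
and minima, and replace each string property by its smallest or largest
value over $L_n$. We call a census \emph{admissible} if it satisfies all
double counting conditions. By the separation theorem, this means that it
equals $\sum_{w \in L_n} \lambda_w w$ for some real weights
$\lambda_w \geq 0$ of total $R$.

A \emph{hole} is a census that is admissible but not realisable. We say that
\emph{double counting is sufficient} for $L$ if there is no hole for any $n$
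and $R$. This says exactly that the convex hull of each $L_n$ has the
integer decomposition property. When $V = \{0,1\}$, we write $\#_k$ for
$\#^1_k$.

\begin{example}\label{ex:parity}
The classical example has the words $000$, $011$, $101$ and $110$. Giving
each of them weight $\frac12$ shows that $\#_1 = \#_2 = \#_3 = 1$ is
admissible for $2$ rows. This census is a hole, since no two of the words
are complementary.
\end{example}

For given $n$ and $R$, we can test each census by linear programming and
exhaustive search. Sufficiency is therefore in $\Pi^0_1$, the class of
problems whose complement is recursively enumerable.

\section{Undecidable cases}\label{sec:undecidable}
Our main result holds for automata that accept very few words.

\begin{theorem}\label{thm:main}
Deciding whether double counting is sufficient for a given DFA is
$\Pi^0_1$-complete, already for just $2$ values and DFAs that accept at most
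$5n$ words of each length $n$.
\end{theorem}

The proof passes through a problem on graphs. A \emph{choice network} is a
finite directed graph without loops that has the following structure.
\begin{itemize}
\item Each arc $e$ has a \emph{gain} $\gamma(e) \in \{-1,0,1\}$, and the
total gain of each directed cycle is even.
\item The arcs are partitioned into non-empty \emph{groups}. The arcs of a
group all have the same tail, or all have the same head.
\end{itemize}
A \emph{selection} consists of one arc from each group. It is \emph{good} if
it contains no directed cycle of positive gain.

From a choice network $G$ we construct a set $W(G)$ of binary words of equal
length. Each word has a \emph{type}, which is an arc of $G$ or one of two
extra symbols $A$ and $B$. There is one column for each type, each node and
each group. There are three more columns, called $\link$, $\quota$ and
$\bonus$. Table~\ref{tab:duties} lists the words by type and \emph{duty}. A
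duty with an optional column gives two words, one with a $0$ and one with a
$1$ in that column. All columns that are not mentioned contain a $0$.

\begin{table}
\caption{The words of $W(G)$. The arc $e$ goes from $u$ to $v$ and lies in
group $g$.}
\label{tab:duties}
\begin{center}
\begin{tabular}{|c|l|l|l|}
\hline
Type & Duty & Columns containing $1$ & Optional column\\
\hline
$e$ & idle & $e$, $u$ & $\bonus$, if $\gamma(e) = -1$\\
 & standby & $e$, $u$, $g$ & $\bonus$, if $\gamma(e) = -1$\\
 & active & $e$, $v$ & $\bonus$, if $\gamma(e) = 1$\\
\hline
$A$ & on & $A$, $\link$, all groups & $\quota$\\
 & off & $A$ & $\bonus$\\
\hline
$B$ & on & $B$ & $\quota$\\
 & off & $B$, $\link$ & $\bonus$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{lemma}\label{lem:network}
The set $W(G)$ has a hole iff $G$ has a good selection. Each hole has at
least as many rows as $G$ has groups.
\end{lemma}
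\myproof
Each word has a $1$ in exactly one type column. We can therefore restrict
attention to a census in which the counts of the type columns add up to $R$.
Let $x_e$ and $y_e$ be the total weights of the active and the standby words
of type $e$. Let $z$ and $z'$ be the total weights of the words with duty
`on' of types $A$ and $B$. The columns give the following system, in which
$e$ ranges over arcs, $v$ over nodes and $g$ over groups.
\begin{gather}
0 \leq z \leq \#_A, \quad 0 \leq z' \leq \#_B, \quad
x_e, y_e \geq 0, \quad x_e + y_e \leq \#_e \label{eq:bounds}\\
\sum_{e \text{ enters } v} x_e + \sum_{e \text{ leaves } v} (\#_e - x_e)
 = \#_v \label{eq:node}\\
z + \sum_{e \in g} y_e = \#_g \label{eq:group}\\
z + (\#_B - z') = \#_{\link} \label{eq:link}\\
z + z' \geq \#_{\quota} \label{eq:quota}\\
(\#_A - z) + (\#_B - z') + \sum_{e} \gamma(e)\, x_e
 + \sum_{\gamma(e) = -1} \#_e \geq \#_{\bonus} \label{eq:bonus}
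\end{gather}
The left-hand sides of (\ref{eq:quota}) and (\ref{eq:bonus}) are the total
weights of the duties that may write a $1$ in these two columns. Any smaller
non-negative count can be obtained, since these $1$'s are optional and no
duty has two optional columns. Hence the census is admissible iff the system
has a real solution, and it is realisable iff the system has an integer
solution.

$(\Leftarrow)$ Let $S$ be a good selection, and let $\nu$ be its number of
arcs of gain $-1$. We let $\#_e = 1$ for $e \in S$, and $\#_e = 0$ for all
other arcs. We let $\#_v$ be the number of arcs of $S$ that leave $v$. The
columns $A$, $B$, $\link$, $\quota$ and all group columns get count $1$.
Finally, we let $\#_{\bonus} = \nu + 1$. This census is admissible: take
$z = z' = \frac12$, $x = 0$ and $y_e = \frac12 \#_e$.

Suppose that there is an integer solution. By (\ref{eq:link}) we have
$z = z'$, and so $z = z' = 1$ by (\ref{eq:bounds}) and (\ref{eq:quota}). By
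(\ref{eq:bounds}) and (\ref{eq:node}), $x$ is a circulation on the arcs of
$S$. It is therefore a sum of directed cycles of $S$, and
$\sum_e \gamma(e) x_e \leq 0$. The left-hand side of (\ref{eq:bonus}) is
then at most $\nu$, which is a contradiction.

$(\Rightarrow)$ Take a hole. The real solutions form a non-empty polytope.
We choose a solution in which $z$ is as large as possible.

We first show that $z$ is not an integer. Suppose that it is. Then $z'$ is
an integer by (\ref{eq:link}), and each $k_g = \#_g - z$ is a non-negative
integer. Keep $z$ and $z'$ fixed. A vector $x$ can be completed by some $y$
to a solution of (\ref{eq:bounds})--(\ref{eq:group}) iff it satisfies
(\ref{eq:node}) and
\[ 0 \leq x_e \leq \#_e, \qquad
   \sum_{e \in g} x_e \leq \sum_{e \in g} \#_e - k_g. \]
If $x$ is integral, $y$ can be chosen integral as well. These constraints on
$x$ describe a network flow problem with integer data. Indeed, if the arcs
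of $g$ have a common tail $u$, we let them start from a new node instead,
and join $u$ to this node by an arc of gain $0$ and capacity
$\sum_{e \in g} \#_e - k_g$. A common head is treated symmetrically. Hence
some integral $x$ maximizes $\sum_e \gamma(e) x_e$. This $x$ also satisfies
(\ref{eq:bonus}), so the census is realisable. This is a contradiction.

So $z$ is not an integer, and by (\ref{eq:link}) neither is $z'$. In
particular, $z < \#_A$ and $z' < \#_B$. By (\ref{eq:group}), each group
contains an arc $e$ with $y_e > 0$. Choosing one such arc from each group
gives a selection $S$. Since $\#_e \geq 1$ for each $e \in S$, the number of
rows is at least the number of groups.

Suppose that $S$ is not good. Then it contains a simple directed cycle of
gain at least $2$. For a small $\varepsilon > 0$, we increase $z$ and $z'$
by $\varepsilon$, decrease $y_e$ by $\varepsilon$ for each $e \in S$, and
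increase $x_e$ by $\varepsilon$ for each arc on the cycle. This preserves
(\ref{eq:bounds})--(\ref{eq:quota}). In (\ref{eq:bonus}), the first two
terms together lose $2\varepsilon$ and the third gains at least
$2\varepsilon$. We get a solution with larger $z$, which is a contradiction.
Thus $S$ is good.
\myqed

\medskip
We next express computations by good selections. An \emph{atom} is an
inequality $v \geq u + c$, where $u$ and $v$ are integer variables and $c$
is an integer constant. A \emph{clause} is a disjunction of atoms that all
have the same $u$, or all have the same $v$. Clauses of the first kind are
essentially the max-atoms of \cite{BNR}. We use both kinds.

\begin{lemma}\label{lem:machine}
From a two-counter machine $M$ we can compute a tuple $X$ of variables and
conjunctions of clauses $I(X)$, $N(X,X')$ and $F(X)$, each with auxiliary
variables, such that the following holds. The machine $M$ halts from zero
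counters iff for some $T \geq 1$ the formula
\[ \Phi_T = I(X_0) \wedge N(X_0,X_1) \wedge \cdots \wedge N(X_{T-1},X_T)
   \wedge F(X_T) \]
is satisfiable. Here each conjunct has its own copy of the auxiliary
variables.
\end{lemma}
\myproof
We start with two constructions. First, we can express $w = \max(u,v)$ by
the clauses $w \geq u$, $w \geq v$ and $(u \geq w \vee v \geq w)$. The same
works for minima, and with constants added to the arguments.

Second, for any finite relation $P \subseteq \mathbb{Z}^m$, we can express
$(u_1 - h, \ldots, u_m - h) \in P$. Choose $K$ with
$P \subseteq [-K,K]^m$, and require $h - K \leq u_i \leq h + K$. For each
$i$ we add a variable $\bar u_i$, and for each integer $c \in [-K-1,K]$ the
two clauses
\[ (u_i \geq h + c + 1 \ \vee\ \bar u_i \geq h - c), \qquad
   (u_i \leq h + c \ \vee\ \bar u_i \leq h - c - 1). \]
These clauses hold if $\bar u_i - h = -(u_i - h)$. They also force this
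equation: take $c = u_i - h$ in the first clause and $c = u_i - h - 1$ in
the second. We then exclude each integer tuple
$(c_1,\ldots,c_m) \in [-K,K]^m \setminus P$ by the clause
\[ \bigvee_{i=1}^{m} \bigl( u_i \geq h + c_i + 1 \ \vee\
   \bar u_i \geq h - c_i + 1 \bigr). \]

This construction only relates variables whose values are close together.
We therefore use the familiar simulation of counters by pebbles. A
\emph{walker} is a deterministic finite control that stands on a cell of
$\mathbb{Z}$ and has three pebbles. In one step, it sees which pebbles lie
on its cell, moves each of these by at most one cell, moves itself by at
most one cell, and changes its state. Initially the walker and all pebbles
are on the same cell.

To simulate $M$, pebble $0$ marks the home cell, and counter $i \in \{1,2\}$
is the distance by which pebble $i$ lies to the right of home. The walker
performs zero tests at home. To change counter $i$, it walks right until it
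finds pebble $i$, moves this pebble, and returns to pebble $0$. When $M$
halts, the walker enters a halting state and stays in it.

We number the states and let $X = (h,s,p_0,p_1,p_2)$. Here $h$ is the cell
of the walker, $s - h$ is the number of its state, and $p_i$ is the cell of
pebble $i$. The formula $I$ says that $p_0 = p_1 = p_2 = h$ and that $s - h$
is the initial state. The formula $F$ says that $s - h$ is the halting
state. In $N$ we require, for each pebble $i$,
\begin{align*}
q_i &= \max(h-2, \min(p_i, h+2)), & \min(p'_i, h-2) &= \min(p_i, h-2),\\
q'_i &= \max(h-2, \min(p'_i, h+2)), & \max(p'_i, h+2) &= \max(p_i, h+2).
\end{align*}
All four equations use the old cell $h$. We have $q_i = h$ iff $p_i = h$.
Also,
\[ p_i = \min(p_i,h-2) + q_i + \max(p_i,h+2) - 2h, \]
and the same holds for $p'_i$ and $q'_i$. Therefore
$p'_i - p_i = q'_i - q_i$.

Finally, we require that $s - h$ is a state, and that $h' - h$, $s' - h'$
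and the differences $q'_i - q_i$ are the move, the new state and the pebble
moves that the walker chooses in this state on seeing
$\{i \mid q_i = h\}$. This is a finite relation between the differences of
$s, h', s', q_i, q'_i$ from $h$, so we can express it by clauses.

Each solution of $N$ is thus a step of the walker. Conversely, each step
extends to a solution of $N$, since a pebble either stays where it is or
moves from $h$ to $h \pm 1$. Hence $\Phi_T$ is satisfiable iff the walker
halts within $T$ steps.
\myqed

\medskip
\noindent {\bf Proof of Theorem~\ref{thm:main}:\ \ }
Reduction from non-halting of two-counter machines, which is
$\Pi^0_1$-complete \cite{Min}. Given $M$, we turn each formula $\Phi_T$ of
Lemma~\ref{lem:machine} into a choice network $G_T$. Each variable becomes a
node. Each occurrence of an atom $v \geq u + c$ becomes a path from $u$ to
$v$ through new nodes. This path has at least two arcs, with gains in
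$\{-1,0,1\}$ that add up to $2c$. If the atoms of a clause share $u$, the
first arcs of their paths form a group. Otherwise they share $v$, and the
last arcs form a group. Each remaining arc forms a group by itself.

A directed cycle consists of entire paths, so its gain is even. A selection
contains the entire path of exactly one atom of each clause, and each choice
of atoms arises in this way. A set of difference constraints has an integer
solution iff its graph has no cycle of positive gain. Therefore $G_T$ has a
good selection iff $\Phi_T$ is satisfiable.

Let $L = \bigcup_{T \geq 1} W(G_T)$, with the columns arranged in blocks
$0, \ldots, T+1$. Block $0$ holds the nodes $X_0$ and the other nodes, arcs
and groups created for $I$. For $1 \leq t \leq T$, block $t$ holds the nodes
$X_t$ and the other nodes, arcs and groups created for $N(X_{t-1},X_t)$.
These $T$ blocks have the same size $k$ and the same internal order. The
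last block holds everything created for $F$, followed by $A$, $B$, $\link$,
$\quota$ and $\bonus$.

We show that $L$ is regular. An arc of block $t$ has its endpoints in blocks
$t-1$ and $t$. Hence the words for the arcs of blocks $2, \ldots, T$, taken
over all $T$, form finitely many sets of the form
$\alpha (0^k)^* \beta (0^k)^* \delta$, for fixed words $\alpha$, $\beta$ and
$\delta$. The words for the other arcs and for $A$ and $B$ form finitely
many sets of the form $\alpha \beta^* \delta$. We can thus compute a DFA for
$L$.

Different values of $T$ give different lengths, so each non-empty $L_n$ is
some $W(G_T)$. Each type has at most $5$ words and a column of its own, so
$|L_n| \leq 5n$. By Lemmas~\ref{lem:network} and \ref{lem:machine}, $L$ has
a hole iff $M$ halts.
\myqed

\medskip
Each conjunct of $\Phi_T$ contributes at least one group. A hole of $W(G_T)$
therefore has at least $T$ rows and at least $T$ columns, and it exists only
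if the walker halts within $T$ steps. A computable bound on either dimension
would thus decide the halting problem.

\begin{corollary}
Among two-valued DFAs that have a hole, neither the least number of rows nor
the least number of columns of a hole is bounded by a computable function of
the size of the DFA.
\end{corollary}

The hole in Example~\ref{ex:parity} can be detected by counting modulo $2$.
We might hope that the problem gets easier if we add all such congruences,
that is, if we also require the census to be an integer linear combination
of words. Sufficiency then says that the monoid generated by each $L_n$ is
\emph{normal} \cite{BG}.

\begin{corollary}
Deciding whether the monoid generated by $L_n$ is normal for all $n$ is
$\Pi^0_1$-complete, already for just $2$ values and DFAs that accept at most
$5n$ words of each length $n$.
\end{corollary}
\myproof
Membership of a census in the lattice generated by $L_n$ is decidable, so
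the problem is in $\Pi^0_1$. If there is no hole, all the monoids are
normal. It remains to show that the hole constructed in
Lemma~\ref{lem:network} lies in this lattice. Take one idle word for each
arc of $S$, with a $1$ in column $\bonus$ whenever this is allowed. Add one
`on' word of type $A$ and one of type $B$, exactly one of which has a $1$ in
column $\quota$. The sum agrees with the hole, except that $\#_{\bonus}$ is
one too small. We correct this by adding the difference of the two `off'
words of type $A$.
\myqed

\medskip
The holes above need many rows. With a single row there are no holes, since
a $0/1$ vector in the convex hull of $L_n$ belongs to $L_n$. However, two
rows are enough for undecidability if we no longer limit the number of
words. The proof stores strings in binary expansions, as is usual for
probabilistic automata \cite{Paz}.

\begin{theorem}\label{thm:tworows}
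Deciding whether a given DFA has no hole with $2$ rows is
$\Pi^0_1$-complete, already for just $2$ values.
\end{theorem}
\myproof
Reduction from the complement of Post's Correspondence Problem \cite{Post}.
We are given finitely many pairs $(u_i,v_i)$ of binary words. We use two
registers $r_1$ and $r_2$, both initially $0$. An \emph{instruction} $(j,d)$
feeds a bit $d$ to register $j$, which replaces $r_j$ by $(r_j + d)/2$. A
\emph{program} first feeds a $1$ to each register. Then, one or more times,
it chooses an index $i$, and feeds $u_i$ to $r_1$ and $v_i$ to $r_2$. The
programs form a regular language. The binary expansion of a register is the
reverse of the word fed to it, and ends in $1$. So the instance has a
solution iff some program ends with $r_1 = r_2$.

All words of our language $L$ have length $7m + 4$ for some $m \geq 1$. They
consist of a header of $3$ columns, $m$ blocks of $7$ columns, and a last
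column. Each block starts with two \emph{code pairs} of columns. A code pair
is \emph{valid} if it contains $01$ or $10$. Two valid code pairs encode an
instruction. We put into $L$ every word of such a length that has an invalid
code pair.

The other words of $L$ encode a program. They have one of four types $A$,
$B$, $C$ and $D$, with the headers $000$, $011$, $101$ and $110$
respectively. For each instruction $(j,d)$, a word of type $A$, $B$ or $C$
freely chooses a new bit $a$, $b$ or $c$ for register $j$. Let $c^-$ be the
previous bit of type $C$ for this register, or $0$ if there is none. Let
$a^*$ be the last bit of type $A$ for register $1$, and let $b^*$ be the
last bit of type $B$ for register $2$. The remaining columns are filled as
follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $A$ & $B$ & $C$ & $D$\\
\hline
column 5 of the block & $a$ & $b$ & $1-c^-$ & $1-d$\\
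column 6 of the block & $a$ & $0$ & $1-c$ & $1$\\
column 7 of the block & $0$ & $b$ & $1-c$ & $1$\\
last column & $a^*$ & $1-b^*$ & $0$ & $1$\\
\hline
\end{tabular}
\end{center}
An automaton only has to check the program and remember the type and two
bits, so we can compute a DFA for $L$. We show that $L$ has a hole with $2$
rows iff some program ends with $r_1 = r_2$.

$(\Leftarrow)$ Take such a program, and give each type total weight
$\frac12$. Within each type, we distribute the weight so that the mean of
each bit is the value of its register after the instruction. Each column of
a code pair then has count $0$ or $2$, and each other column has count $1$.
Two words that realise this census would have only valid code pairs, and
complementary headers. This is impossible, so the census is a hole.

$(\Rightarrow)$ Take a hole with $2$ rows, together with weights that
witness admissibility. Call a code pair \emph{settled} if its two counts are
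$(2,0)$ or $(0,2)$. We first show that all code pairs are settled.

The counts $(0,0)$, $(1,1)$ and $(2,2)$ can be split into two invalid pairs.
Any split of the other columns would then realise the census. Counts with an
odd sum can be split into a valid and an invalid pair. If two code pairs had
an odd sum, we could again give an invalid pair to each row. Finally,
suppose that one code pair has an odd sum and all others are settled. Then
some word $w$ of positive weight is valid in this code pair. The word $w$
has a $0$ wherever the count is $0$, and a $1$ wherever the count is $2$.
Subtracting $w$ from the census therefore leaves a binary word. This word
has an invalid code pair, so it is in $L$, and the census is again
realisable.

Thus all code pairs are settled, and all words of positive weight encode the
same program. Consider the total weights of the four types. They add up to
$2$, and by the header the sum of any two is an integer. So they are all
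integers, or they are all $\frac12$. For each type of positive weight, we
consider the means of its bits.

Suppose that one type has weight $2$. Each of its bits then has mean $0$,
$\frac12$ or $1$. Each column depends on at most one bit, so two words of
this type realise the census.

Suppose that two types have weight $1$. Join two of their bits by an edge
for each column in which both occur. For $A$ and $C$, or for $B$ and $C$,
this gives one path for each register. For $A$ and $B$, it gives a matching
and one further edge that connects two matching edges. Type $D$ has no bits.
In all cases we get a forest. If a column contains a bit of non-integer
mean, then it contains two such bits and has count $1$. We keep the bits of
integer mean, and round the other bits one after another along the forest so
that each such column still has count $1$. This realises the census.

Hence all four types have weight $\frac12$. In each line of the table, the
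four means must add up to $0$, $2$ or $4$. The last three lines contain both
constants $0$ and $1$, so their sum is $2$. Therefore $a$, $b$ and $c$ have
a common mean $r$, and $a^*$ and $b^*$ have the same mean. Let $r^-$ be the
mean of $c^-$. The first line has the sum $2r + (1 - r^-) + (1 - d)$. For
the first instruction of a register we have $r^- = 0$ and $d = 1$. For later
instructions we have $0 < r^- < 1$ by induction. In both cases the sum lies
strictly between $0$ and $4$, so it is $2$. This gives $r = (r^- + d)/2$ and
$0 < r < 1$. The means are thus the values of the registers, and the program
ends with $r_1 = r_2$.
\myqed

\section{Decidable cases}\label{sec:decidable}
Bounding the number of rows does not make the problem decidable. Bounding
the number of columns does, by a standard argument (see e.g.\ \cite{BG}).

\begin{proposition}\label{prop:columns}
If $L_n$ has a hole, then it has one with fewer than $n|V|$ rows. Hence it
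is decidable whether a given DFA has a hole with a given number of columns.
\end{proposition}
\myproof
By Carath\'eodory's theorem, a hole is a non-negative combination
$\sum \lambda_w w$ of at most $n|V|$ words. Then
$\sum (\lambda_w - \lfloor \lambda_w \rfloor) w$ is a non-zero admissible
census with fewer than $n|V|$ rows. If it were realisable, the original
census would be realisable too.
\myqed

\medskip
We can also allow any number of columns, provided that the number of words
of each length is bounded.

\begin{theorem}\label{thm:slender}
Sufficiency of double counting is decidable for DFAs for which $|L_n|$ is
bounded independently of $n$.
\end{theorem}
\myproof
A regular language with bounded $|L_n|$ is a finite union of sets
$\alpha \beta^* \delta$ \cite{PS}. We can find such a union by enumerating
candidates and testing equivalence. Let $c$ bound the lengths of all
$\alpha$ and $\delta$, and let $p \geq 1$ be a common multiple of the
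lengths of all non-empty $\beta$.

Let $n \geq 2c + p$. One of the sets contains a word of length $n$ iff it
contains a word of length $n + p$. The longer word arises from the shorter
by repeating columns $c+1, \ldots, c+p$. So $L_{n+p}$ is $L_n$ with these
columns duplicated. An admissible census has equal counts in a column and
its duplicate. Hence $L_{n+p}$ has a hole iff $L_n$ has one. It now suffices
to apply Proposition~\ref{prop:columns} to each $n < 2c + 2p$.
\myqed

\medskip
For a regular language, $|L_n|$ is either bounded or at least linear in $n$
for infinitely many $n$ \cite{SYZS}. Theorems~\ref{thm:main} and
\ref{thm:slender} therefore identify the order of growth at which
sufficiency becomes undecidable.

\section{Conclusions}
We asked when the linear double counting conditions guarantee a solution of
\textsc{RegularGcc} with interchangeable, unrestricted rows and given column
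counts. There is no decidable criterion, even for two values and linearly
many words, and even if we add counting modulo integers. For general
automata there is none for two rows either. Bounding the number of columns
or the number of words of each length restores decidability. Our reductions
leave three cases open: rows given by a \textsc{Slide} constraint, columns
that have only a lower bound on one value, and the particular conditions of
\cite{BCFP,HNW} in place of all linear conditions.

\begin{thebibliography}{99}

\bibitem{BT}
Baum, S., Trotter, L.E.: Integer rounding and polyhedral decomposition for
totally unimodular systems. In: Optimization and Operations Research.
Springer (1978)

\bibitem{BCFP}
Beldiceanu, N., Carlsson, M., Flener, P., Pearson, J.: On matrices,
automata, and double counting. In: Proc.\ CPAIOR 2010. Springer (2010)

\bibitem{BNR}
Bezem, M., Nieuwenhuis, R., Rodr\'{\i}guez-Carbonell, E.: The max-atom
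problem and its relevance. In: Proc.\ LPAR 2008. Springer (2008)

\bibitem{BG}
Bruns, W., Gubeladze, J.: Polytopes, Rings, and K-Theory. Springer (2009)

\bibitem{GHL}
Ghosh, A., Hofman, P., Lasota, S.: Orbit-finite linear programming.
arXiv:2302.00802 (2023)

\bibitem{HNW}
de Haan, R., Narodytska, N., Walsh, T.: The \textsc{RegularGcc} matrix
constraint. arXiv:1201.0564 (2012)

\bibitem{KOW}
Knueven, B., Ostrowski, J., Watson, J.-P.: Exploiting identical generators
in unit commitment. IEEE Transactions on Power Systems 33 (2018)

\bibitem{Min}
Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Mon}
Monniaux, D.: The existence of polyhedral invariants is undecidable for
linear systems. arXiv:2609.31146 (2026)

\bibitem{Pap}
Pap, J.: Recognizing conic TDI systems is hard. Mathematical Programming
128 (2011)

\bibitem{PS}
P\u{a}un, G., Salomaa, A.: Thin and slender languages. Discrete Applied
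Mathematics 61 (1995)

\bibitem{Paz}
Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)

\bibitem{Post}
Post, E.L.: A variant of a recursively unsolvable problem. Bulletin of the
American Mathematical Society 52 (1946)

\bibitem{SYZS}
Szilard, A., Yu, S., Zhang, K., Shallit, J.: Characterizing regular
languages with polynomial densities. In: Proc.\ MFCS 1992. Springer (1992)

\end{thebibliography}

\end{document}
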